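# On the Memory Complexity of Ideal Stochastic Computing-based Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic computing-based neural networks (SCNNs) carry each number as a stream of independent random bits. Their theory assumes ideal streams and exact activations. In hardware, however, an activation is a finite-state machine with correlated output bits, so the next layer does not receive the streams it was designed for.

In this paper we determine how much memory a layer needs to emit, in real time, streams that differ from ideal ones in at most an $\epsilon$ fraction of the clock cycles. For every analytic layer, the number of flip-flops is zero, $\Theta(\log\log(1/\epsilon))$, or $\Theta(\log(1/\epsilon))$. The last case occurs exactly when the Jacobian, normalized by the noise of the streams, has a singular value of at least one somewhere. Except when a maximal singular value equals one, we also find the leading constant in that case. A layer that amplifies $d\ge1$ directions needs $\max\{2,d\}\log_2(1/\epsilon)+O(\log\log(1/\epsilon))$ flip-flops. A contractive layer with a ReLU-type kink needs $(1+o(1))\log_2(1/\epsilon)$. The doubly logarithmic machines can be cascaded into deep networks.

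## 1 Introduction

Stochastic computing (SC) represents a number by the probability of a one in a random bit-stream [1]. A product then costs a single gate, which makes SC attractive for neural hardware [2]. Wang et al. [3] established universal approximation for "ideal" SCNNs and compared them with binary neural networks (BNNs) [4]. In their account, an SCNN spends time where a BNN spends space.

Their model has one hidden layer, independent input bits, and exact activations. A deep SCNN needs more, because each layer must hand ideal streams to the next. Practical activation circuits do not do so. Their state correlates successive bits, and their shared inputs correlate different neurons. The reliable cure is to convert each output to a binary number and generate a fresh stream. At precision $\epsilon$, this puts a register of about $\log_2(1/\epsilon)$ bits back into every neuron, which is what SC was meant to avoid.

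Can a finite circuit implement an ideal layer? Are the registers necessary? If so, which property of the network decides how many?

We answer these questions in terms of the *gains* $\rho_1\ge\rho_2\ge\cdots$ of a layer, defined in Section 3. For the bipolar layer $u\mapsto\tanh(Wu)$, the gains are simply the singular values of $W$. The least number of flip-flops for error $\epsilon$ is as follows.

| Layer | Flip-flops |
|---|---|
| Joint output law affine in each input | $0$ |
| Any other analytic layer with $\rho_1<1$ | $\Theta(\log\log(1/\epsilon))$ |
| $\rho_1<1$, with a kink | $(1+o(1))\log_2(1/\epsilon)$ |
| $d\ge1$ gains above one, none equal to one | $\max\{2,d\}\log_2(1/\epsilon)+O(\log\log(1/\epsilon))$ |
| Any analytic layer with $\rho_1\ge1$ | $\Theta(\log(1/\epsilon))$ |

Thus a contractive analytic layer needs exponentially fewer flip-flops than it takes to store one of its outputs. An amplifying layer must contain registers, however it is designed, but their number is set by the amplified directions and not by the neurons. The lower bounds hold for all randomized finite-state machines, with any latency.

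## 2 Background and Related Work

### 2.1 Stochastic Computing and Correlation

Combinational circuits with independent input streams compute functions that are affine in each input [5]. Other functions are approximated using several copies of each stream, or using finite-state machines such as saturating counters [2], [6]. These designs target the frequency of ones in the output.

The remaining correlation is a recognized source of error [7], and small circuits have been proposed to reduce it [8]. A recent stateless architecture leaves its accumulated effect in deep networks open [9]. We know of no earlier matching bounds on the memory needed to remove it.

### 2.2 Binary Neural Networks

The comparison in [3] regards the $M$ bits of a stream as $M$ parallel inputs of a BNN. A feedforward BNN applied afresh in every cycle is a machine with one state. Section 5 uses this view to quantify the exchange between parallel wires and memory.

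### 2.3 Finite Memory and the Simulation of Random Streams

Leighton and Rivest [10] proved that estimating one bias to accuracy $\epsilon$ takes order $\epsilon^{-2}$ states. See [11], [12] for later developments. We use their Markov chain tree theorem, and the exponent $2$ in our result is their phenomenon. Our machines are not asked to estimate anything, and one main step is to prove that amplification forces them to.

A Bernoulli factory turns coins of bias $x$ into an exact coin of bias $f(x)$ [13], [14]. Mossel and Peres [15] showed that, for one coin, finite automata produce precisely the rational functions from $(0,1)$ to itself with rational coefficients. Li and Liu [16] study exact reproduction of statistical experiments. These procedures read a random number of inputs per output, whereas an SCNN layer must produce an output in every cycle.

That Fisher information governs approximate conversion between large samples is classical [17]. We need an exponentially small error. We obtain it by a saddle-point argument of the kind used for positivity of coefficients of large powers [18].

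## 3 Layers of Interest and Finite-State SCNNs

Let $I_n=[0,1]^n$. An input $x\in I_n$ is presented as i.i.d. vectors $\xi_1,\xi_2,\ldots\in\{0,1\}^n$, whose coordinates are independent with means $x_i$. Weights supplied as streams may be counted among the inputs.

**Definition 1.** A *layer* is a continuous, piecewise analytic map $F:I_n\to(0,1)^k$. That is, finitely many hyperplanes cut $I_n$ into closed $n$-dimensional cells, and on each cell $F$ agrees with a map that is real analytic near the cell. The layer is *analytic* if one cell suffices. It has a *kink* if some $F_j$ has unequal one-sided partial derivatives at an interior point of $I_n$.

This includes sigmoid and tanh layers, and bipolar ReLU layers clipped at a level below one.

Let $q_x$ be the law on $\{0,1\}^k$ with independent coordinates of means $F_j(x)$. An *ideal output* is an i.i.d. sequence $Y_1^*,Y_2^*,\ldots$ with law $q_x$. We call $F$ *combinational* if every $q_x(y)$ is affine in each $x_i$.

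**Definition 2.** A *machine* has finitely many states and a fixed initial state. In cycle $t$ it draws an output $Y_t\in\{0,1\}^k$ and its next state from a distribution that depends only on its current state and $\xi_t$. Its *error* is
$$
\sup_{x\in I_n}\ \inf\ \limsup_{M\to\infty}\frac1M\sum_{t=1}^M\Pr(Y_t\ne Y_t^*),
$$
where the infimum is over couplings of its output with an ideal output. Let $S_F(\epsilon)$ be the least number of states of a machine with error at most $\epsilon$. The number of flip-flops is $\operatorname{mem}_F(\epsilon)=\lceil\log_2S_F(\epsilon)\rceil$.

This error is Ornstein's $\bar d$-distance. Fresh randomness is free, as is customary in the theory of SC.

**Definition 3.** Put $D(x)=\operatorname{diag}\big(\sqrt{x_i(1-x_i)}\big)$ and
$$
J(x)=D(F(x))^{-1}F'(x)D(x).
$$
The *gain* $\rho_i$ is the maximum of the $i$-th largest singular value of $J(x)$, over all cells and all $x$ in the cell. Let $d$ be the number of gains greater than one, and $d^+$ the number that are at least one.

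The matrix $J$ is the derivative of $F$ in the Fisher metrics of the input and output streams.

In the open cube we also use the coordinates $\theta_i=\log\frac{x_i}{1-x_i}$, and write $F_\theta=F(x)$. For $\alpha\in[0,1]^k$ define
$$
\psi(\theta)=\sum_i\log(1+e^{\theta_i}),\qquad
g_\alpha(\theta)=\psi(\theta)+\sum_j\big[\alpha_j\log F_{\theta,j}+(1-\alpha_j)\log(1-F_{\theta,j})\big].
$$
The probability that $T$ ideal outputs sum to $a$ is
$$
Q_\theta(a)=\prod_j\binom{T}{a_j}\,e^{T[g_{a/T}(\theta)-\psi(\theta)]}. \tag{1}
$$
Differentiating, and then setting $\alpha=F_\theta$, gives
$$
\nabla g_\alpha(\theta)=x,\qquad \nabla^2g_\alpha(\theta)=D(x)\big(I-J(x)^{\mathsf T}J(x)\big)D(x). \tag{2}
$$

Throughout, $\epsilon$ is sufficiently small. Positive constants $c,C$ may depend on the layer, but not on $\epsilon$ or the machine.

## 4 The Memory Complexity of SCNN Layers

We first prove four lower bounds. We then construct machines and combine the results in Theorem 4.6.

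### 4.1 Lower Bounds

Call a polynomial *positive of degree $m$* if it is a nonnegative combination of the products $\prod_ix_i^{l_i}(1-x_i)^{m-l_i}$ with $0\le l_i\le m$. For such a polynomial $N$, the function $\widehat N(\theta)=e^{m\psi(\theta)}N(x)$ is a nonnegative combination of the exponentials $e^{l\cdot\theta}$.

For $x\in(0,1)^n$, let $\pi_x$ be the Cesàro limit of the law of a machine's state. The *stationary run* starts from $\pi_x$ and reads fresh inputs.

**Lemma 1.** *Suppose a machine has at most $S$ states and error at most $\epsilon$.*

*(a) The first $T$ outputs of the stationary run can be coupled with ideal outputs so that the expected number of disagreements is at most $\epsilon T$.*

*(b) There is a nonzero polynomial $Z$, positive of degree $S$, such that every event determined by the starting state and the first $T\ge0$ outputs of the stationary run has probability*
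$$
\frac{N(x)}{Z(x)}=e^{-T\psi(\theta)}\frac{\widehat N(\theta)}{\widehat Z(\theta)},
$$
*where $N$ is positive of degree $S+T$.*

*Proof.* (a) In a nearly optimal coupling, take a window of length $T$ starting uniformly in $\{1,\ldots,M\}$. As $M\to\infty$, the law of the machine's window tends to that of the stationary run. The other window is ideal. The claim follows by compactness of the set of couplings.

(b) We use the Markov chain tree theorem [10], which also covers reducible chains. Consider the acyclic sets of possible transitions with at most one transition leaving each state, and keep those of maximum cardinality. Weight each such forest by the product of its transition probabilities. The theorem states that $\pi_x(s)$ is the weighted fraction of forests in which the path from the initial state ends at $s$.

The set of forests is the same throughout the open cube. Each has fewer than $S$ edges, and each transition probability is positive of degree one. Multiplying by factors $x_i+(1-x_i)$ raises the degree to $S$. Each further cycle adds one to the degree of the numerator. ∎

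The first bound shows that nothing lies between zero and doubly logarithmic memory.

**Theorem 4.1.** *If $F$ is not combinational, then $S_F(\epsilon)\ge c\log(1/\epsilon)$.*

*Proof.* Choose $y$, a coordinate $z=x_i$, and interior values of the other coordinates such that $f(z)=q_x(y)$ is not affine. Fix $\varphi\in C_c^\infty(0,1)$ with $\int\varphi''f=1$.

Let $h_j=N_j/Z$ be the probability that the first $j$ outputs of the stationary run all equal $y$. By Lemma 1, $\deg Z\le S$, $\deg N_j\le S+j$, and $|h_j-f^j|\le j\epsilon$ on $(0,1)$. Normalize so that $\max_{[0,1]}Z=1$. On $[0,1]$ we then have
$$
|N_j|\le1,\qquad |ZN_{j+1}-N_jN_1|\le2(j+1)\epsilon. \tag{3}
$$

Let $R\ge2$ be a constant chosen below. We use two classical polynomial estimates.

* By the Bernstein–Walsh inequality, a polynomial of degree $m$ bounded by one on $[0,1]$ is bounded by $(16R)^m$ on $|z|\le2R$.
* By Cartan's lemma, a monic polynomial of degree $m$ has modulus at least $(\eta/(2e))^m$ outside finitely many discs whose radii sum to at most $\eta$.

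Take $z_*\in[0,1]$ with $Z(z_*)=1$, and write $Z(z)=\prod_l(z-z_l)/(z_*-z_l)$. For $|z|\le2R$, each factor with $|z_l|>4R$ has modulus at least $1/4$. The other denominators have modulus at most $5R$. Cartan's lemma with $\eta=R^{-2}$ therefore gives $|Z(z)|\ge(30R^3)^{-S}$ on the set $E$ obtained by removing the discs from $\{|z|\le2R\}$.

Put $m=AS$, where $A$ is an integer constant with $2^A\ge480R^4$. On $E$, (3) gives $|h_m|\le(32R)^m$ and
$$
|h_{j+1}-h_jh_1|\le\delta:=2m\epsilon(16R)^{2S+m}(30R^3)^{2S}\qquad(1\le j<m).
$$
Suppose that $m\delta\le1/2$. The identity
$$
h_m-h_1^m=\sum_{j=1}^{m-1}(h_{j+1}-h_jh_1)h_1^{m-1-j}
$$
shows that $|h_1|^m\le2|h_m|$ wherever $|h_1|\ge1$ on $E$. Hence $|h_1|\le64R$ on $E$.

Choose a circle about zero, of radius between $R$ and $2R$, that misses the discs. Let $\Omega$ be its interior with the closed discs removed. For almost every $z\in(0,1)$, Cauchy's formula gives
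$$
h_1(z)\mathbf 1_\Omega(z)=\Phi(z)+\int\frac{d\nu(\zeta)}{\zeta-z}.
$$
Here $\Phi$ is the integral over the outer circle, so $|\Phi''|\le C/R$ on $[0,1]$. The measure $\nu$ has bounded density on the remaining boundary arcs and total variation at most $64/R$.

Integration by parts shows that $\int\varphi''(z)(\zeta-z)^{-1}dz$ is bounded uniformly over nonreal $\zeta$. Fubini's theorem applies, because $\log|\operatorname{Im}\zeta|$ is integrable on circular arcs. Thus $|\int\varphi''h_1\mathbf 1_\Omega|\le C/R$.

The discs cover length at most $2R^{-2}$ of $(0,1)$, and $|h_1-f|\le\epsilon$. Therefore
$$
1=\int\varphi''f\le C(\epsilon+1/R),
$$
where $C$ depends only on $\varphi$. This is false for a large fixed $R$ and small $\epsilon$. So $m\delta>1/2$, which gives $\epsilon\ge e^{-CS}$. ∎

**Theorem 4.2.** *If $F$ has a kink, then $S_F(\epsilon)\ge c_m\epsilon^{-1+1/m}$ for every fixed integer $m\ge2$.*

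*Proof.* Vary one logit coordinate by $t$, with the kink at $t=0$. Near zero, the relevant output $f(t)$ equals an analytic function $f_-$ on the left and an analytic function $f_+$ on the right. Their values agree at zero and their derivatives differ.

Let $h(t)$ be the stationary probability that this output is one, so that $|h-f|\le\epsilon$. By Lemma 1, $h$ is a ratio of nonnegative combinations of $1,e^t,\ldots,e^{(S+1)t}$. When $|\operatorname{Im}t|\le1/(S+1)$, the real part of the denominator is at least $\cos1$ times its value at $\operatorname{Re}t$. Thus $|h|\le2$ in this strip, and $|h^{(m)}|\le C_mS^m$ on the real line.

Take the $m$-th finite difference at the nodes $-\tau,0,\tau,\ldots,(m-1)\tau$. The differences of $f$ and $f_+$ differ by $\pm(f_-(-\tau)-f_+(-\tau))$. Hence that of $f$ has modulus at least $c\tau$ for small $\tau$. Comparison with $h$ gives
$$
c\tau\le2^m\epsilon+C_m(S\tau)^m.
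$$
Now take $\tau=2^{m+1}\epsilon/c$. ∎

The next proof shows that the state must record every amplified direction to precision $O(\epsilon)$. Otherwise the output would distinguish two input values better than the input streams do.

**Theorem 4.3.** *If $d\ge1$, then $S_F(\epsilon)\ge c\,\epsilon^{-\max\{2,d\}}$.*

*Proof.* Choose $x_0$ in the interior of a cell such that $J(x_0)$ has $d$ singular values greater than some $\rho>1$. Let the columns of $V$ be the corresponding orthonormal right singular vectors. Restrict the input to
$$
\theta(u)=\theta_0+D(x_0)^{-1}Vu,
$$
where $u$ lies in a small ball $U\subset\mathbb R^d$ about zero. The Fisher information of one input vector at $u=0$ is the identity.

Put $\Sigma=D(F(x_0))$ and $G(u)=\Sigma^{-1}F_{\theta(u)}$. Since $G'(0)=J(x_0)V$, we may assume that
$$
|G(u)-G(u')|\ge\rho|u-u'|\qquad(u,u'\in U). \tag{4}
$$
Fix $\gamma>0$ so small that $a=(1+\gamma)^3/8$ is less than $b=(1-\gamma)^3\rho^2/8$. We shrink $U$ further as needed.

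*Step 1: the inputs overlap.* Let $p,p'$ be the laws of one input vector at $u,u'$, and put $r=|u-u'|$. Write $\beta=\sum\sqrt{pp'}$ and $\ell=\log(p/p')$. Let $\mathbb E_*$ refer to $T$ independent samples from $\sqrt{pp'}/\beta$, and let $L$ be the sum of their values of $\ell$. By Jensen's inequality,
$$
\sum\min(p^{\otimes T},p'^{\otimes T})=\beta^T\mathbb E_*e^{-|L|/2}\ge\beta^Te^{-\mathbb E_*|L|/2}.
$$
As $U$ shrinks, $-\log\beta=(1+o(1))r^2/8$. Also $\ell=O(r)$ and $\mathbb E_*\sinh(\ell/2)=0$, so $\mathbb E_*\ell=O(r^3)$. Hence $\mathbb E_*|L|\le C(Tr^3+\sqrt T\,r)$, and
$$
\sum\min(p^{\otimes T},p'^{\otimes T})\ge c\,e^{-(1+\gamma)Tr^2/8}. \tag{5}
$$

*Step 2: the outputs concentrate.* Let $\bar Y=T^{-1}\Sigma^{-1}\sum_{t\le T}Y_t$. For $0<\Delta\le\operatorname{diam}U$, we claim that the stationary run satisfies
$$
\Pr_u\big(|\bar Y-G(u)|\ge\rho\Delta/2\big)\le Ce^{-bT\Delta^2}+C\epsilon/\Delta. \tag{6}
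$$
Lemma 1(a) couples $\bar Y$ to its ideal version $\bar Y^*$ with $\mathbb E|\bar Y-\bar Y^*|\le C\epsilon$. They therefore differ by at least $\gamma\rho\Delta/2$ with probability at most $C\epsilon/\Delta$.

The ideal summands are bounded and have covariance close to the identity. Bernstein's inequality over a fine finite net of directions gives
$$
\Pr(|\bar Y^*-G(u)|\ge\lambda)\le Ce^{-(1-\gamma)T\lambda^2/2}
$$
for small $\lambda$. Taking $\lambda=(1-\gamma)\rho\Delta/2$ proves (6).

*Step 3: the state locates the input.* Draw $u$ uniformly from $U$ and a state $s$ from $\pi_u$. Draw $u'$ independently from the conditional law of $u$ given $s$. Then $(u',s)$ has the same law as $(u,s)$.

Let $e(u,s)$ be the probability of the event in (6) when the run starts at $s$. Suppose that $\Delta\le|u-u'|<(1+\gamma)\Delta$. By (4), the open balls of radius $\rho\Delta/2$ about $G(u)$ and $G(u')$ are disjoint. Given $s$, the output is the same randomized function of the inputs in both cases. Thus (5) gives
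$$
e(u,s)+e(u',s)\ge ce^{-aT\Delta^2}.
$$
Take expectations and apply (6), with $\Delta\ge2\epsilon$ and $T=\lceil\log(\Delta/\epsilon)/(b\Delta^2)\rceil$. We obtain
$$
\Pr\big(\Delta\le|u-u'|<(1+\gamma)\Delta\big)\le C(\epsilon/\Delta)^{1-a/b}.
$$
Sum over $\Delta=A\epsilon(1+\gamma)^i$, $i\ge0$. For a large constant $A$, it follows that $\Pr(|u-u'|<A\epsilon)\ge1/2$.

Put $M_s=\sup_{u\in U}\pi_u(s)$. Given $s$, the density of $u'$ relative to the uniform law is at most $M_s/\Pr(s)$. Hence $\Pr(|u-u'|<A\epsilon)\le C\epsilon^d\sum_sM_s$, and
$$
S\ge\sum_sM_s\ge c\epsilon^{-d}. \tag{7}
$$

*Step 4: the exponent two.* Repeat the argument with a single column of $V$, so that $U$ is an interval. By Lemma 1(b), $\pi_u(s)=\widehat N_s/\widehat Z$. Discard the states with $N_s=0$. Each $\log\widehat N_s$ is convex in $u$, so the Fisher information of the state satisfies
$$
I(u)=-\sum_s\pi_u(s)(\log\pi_u(s))''\le(\log\widehat Z)''.
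$$
Since $|(\log\widehat Z)'|\le CS$, we have $\int_UI\le CS$. By (7) in dimension one and the Cauchy–Schwarz inequality,
$$
\frac c\epsilon\le\sum_sM_s\le1+\int_U\sum_s|\partial_u\pi_u(s)|\,du\le1+\int_U\sqrt{I(u)}\,du\le1+C\sqrt S.\qquad∎
$$

An analytic layer already needs logarithmic memory when its gain touches one at a single point. The proof uses a cumulant argument in the spirit of Marcinkiewicz's theorem.

**Theorem 4.4.** *If $F$ is analytic and $\rho_1\ge1$, then $S_F(\epsilon)\ge\epsilon^{-c}$.*

*Proof.* Choose $x_0$ with $\|J(x_0)\|\ge1$. Coordinates of $x_0$ equal to zero or one give zero columns of $J$. Freeze them, so that $x_0$ is interior.

Choose a unit vector $v$ with $|J(x_0)v|\ge1$, and work on the line $\theta(t)=\theta_0+tD(x_0)^{-1}v$. Put $\alpha=F(x_0)$ and $g(t)=g_\alpha(\theta(t))$. By (2), $g''(0)\le0$.

The function $g$ is analytic on $\mathbb R$ and differs from $\psi(\theta(t))$ by a bounded function. Thus $g(t)+g(-t)\to\infty$, and $g$ is not affine. Let $p\ge2$ be the least integer with $g^{(p)}(0)\ne0$.

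Put $T=S^{p+1}$. Suppose that, for arbitrarily large $S$, some machine with at most $S$ states has error at most $T^{-(4p+k+1)}$. It suffices to derive a contradiction.

Let $a=\lfloor T\alpha\rfloor$. Let $\widetilde Q=e^{-T\psi}\widehat N/\widehat Z$ be the probability that $T$ stationary outputs sum to $a$. For $|t|\le1/T$, Stirling's formula gives $Q_{\theta(t)}(a)\ge cT^{-k/2}$. By Lemma 1(a),
$$
r(t)=\log\widetilde Q-\log Q_{\theta(t)}(a)=O(T^{-4p}).
$$

Along the line, $\log\widehat N$ and $\log\widehat Z$ are, up to constants, cumulant generating functions of variables bounded by $CT$ and $CS$, respectively. Hence $r^{(4p)}=O(T^{4p})$. The Landau–Kolmogorov inequality on $[-1,1]$ states that
$$
\|f^{(i)}\|_\infty\le C\|f\|_\infty^{1-i/m}\big(\|f\|_\infty+\|f^{(m)}\|_\infty\big)^{i/m}.
$$
Apply it to $f(\tau)=r(\tau/T)$ with $m=4p$. It gives $r^{(i)}(0)=O(1)$ for $i\le2p$. By (1), the variable $X$ associated with $\widehat N$ at $t=0$ therefore has cumulants
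$$
\kappa_i(X)=Tg^{(i)}(0)+O(S^i),\qquad2\le i\le2p.
$$

Put $X'=T^{-1/p}(X-\mathbb EX)$. As $S\to\infty$, its $p$-th cumulant tends to $g^{(p)}(0)$, and its other cumulants up to order $2p$ tend to zero.

If $p=2$, its variance has a negative limit, which is impossible. If $p\ge3$, then $\mathbb EX'^2\to0$, $\mathbb EX'^p\to g^{(p)}(0)\ne0$, and $\mathbb EX'^{2p-2}$ is bounded. This contradicts $|\mathbb EX'^p|^2\le\mathbb EX'^2\,\mathbb EX'^{2p-2}$. ∎

### 4.2 Constructions and the Classification

The first lemma converts a block of inputs into an equally long block of outputs, with exponentially small error. It uses only the numbers of ones.

**Lemma 2.** *Let $X\subset I_n$ be compact and let $\beta>0$. Let $F$ be bounded and holomorphic on a complex neighborhood of $X$, and real at real points. Suppose that $F\in[\beta,1-\beta]^k$ and $\|J\|\le1-\beta$ on $X$.*

*For every $B$ there is a machine with at most $(B+1)^{n+k+1}$ states that converts each block of $B$ inputs, using fresh randomness, into the next block of $B$ outputs. For every $x\in X$, that block is within $Ce^{-cB}$ of an ideal block in total variation. The constants depend only on the dimensions, $X$, $\beta$, the neighborhood, and the bound on $F$.*

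*Proof.* First flip each input bit with a small fixed probability $\eta$. This replaces $x_i$ by $\eta+(1-2\eta)x_i$, and changes $J$ by an amount that tends uniformly to zero with $\eta$. We may therefore assume that $X\subset(0,1)^n$. We may also assume that $B$ is large.

Let $\Theta$ be the set $X$ in logit coordinates. Put
$$
w_\theta(l)=e^{l\cdot\theta-B\psi(\theta)},\qquad P_\theta(l)=w_\theta(l)\prod_i\binom B{l_i}.
$$
Thus $P_\theta$ is the law of the input counts. Let $Q_\theta$ be given by (1) with $T=B$, and write $\alpha=a/B$.

We construct a stochastic matrix $K(a\mid l)$, independent of $\theta$, that nearly maps $P_\theta$ to $Q_\theta$. Call a quantity *negligible* if it is uniformly $O(e^{-cB})$. A sum of polynomially many negligible quantities is negligible.

*Step 1: a signed joint law.* By (2) and Taylor's theorem, there are $\lambda>0$ and $\delta\in(0,1/2)$ such that, for real $\zeta$ in a fixed neighborhood of $\Theta$ and real $t$ with $|t|\le2\delta$,
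$$
\operatorname{Re}\,[g_\alpha(\zeta+it)-g_\alpha(\zeta)]
\le-2\lambda|t|^2+C|\alpha-F_\zeta|\,|t|^2
\le-\lambda|t|^2+|\alpha-F_\zeta|^2. \tag{8}
$$
Define
$$
H_\zeta(t,a)=Q_\zeta(a)e^{B[g_\alpha(\zeta+it)-g_\alpha(\zeta)]}=Q_{\zeta+it}(a)e^{B[\psi(\zeta+it)-\psi(\zeta)]}.
$$
Hoeffding's inequality gives $Q_\zeta(a)\le e^{-2B|\alpha-F_\zeta|^2}$. Hence
$$
|H_\zeta(t,a)|\le e^{-B(\lambda|t|^2+|\alpha-F_\zeta|^2)}. \tag{9}
$$

Fix a smooth even function $0\le\chi\le1$, equal to one on $|t|\le\delta$ and supported in $|t|<2\delta$. For $l\in\mathbb Z^n$ put
$$
\mu_\zeta(l,a)=(2\pi)^{-n}\int\chi(t)H_\zeta(t,a)e^{-il\cdot t}\,dt.
$$
This number is real and has modulus at most one. Fourier inversion at $t=0$ gives
$$
\sum_{l\in\mathbb Z^n}\mu_\zeta(l,a)=Q_\zeta(a). \tag{10}
$$
Since $\sum_aQ_{\zeta+it}(a)=1$, the sum $\sum_aH_\zeta(t,a)$ is the characteristic function of $P_\zeta$. That function is negligible on $[-\pi,\pi]^n$ outside $|t|\le\delta$. Therefore
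$$
\sum_a\mu_\zeta(l,a)=P_\zeta(l)+\text{negligible}. \tag{11}
$$

*Step 2: changing the parameter.* We have
$$
\frac{\mu_\zeta(l,a)}{w_\zeta(l)}=(2\pi)^{-n}\int\chi(t)\frac{Q_{\zeta+it}(a)}{w_{\zeta+it}(l)}\,dt.
$$
The quotient in the integral is holomorphic. A derivative in $\zeta$ can therefore be moved onto $\chi$ by integration by parts. On the support of $\nabla\chi$ we have $|t|\ge\delta$. Integrating along a short segment and using (9), we get
$$
\left|\mu_\theta(l,a)-\frac{w_\theta(l)}{w_\zeta(l)}\mu_\zeta(l,a)\right|
\le Ce^{-\lambda\delta^2B}\max_{\zeta'\in[\theta,\zeta]}\frac{w_\theta(l)}{w_{\zeta'}(l)}. \tag{12}
$$
If $l/B\in I_n$, the maximum is at most $e^{B\sqrt n|\theta-\zeta|}$. The right side is then negligible whenever $|\theta-\zeta|\le r$, for a small constant $r$.

Fix $\theta\in\Theta$ and a sufficiently small constant $\gamma>0$, independent of $\theta$. Call $l$ *typical* if $|l/B-x|\le\gamma$.

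*Step 3: atypical counts.* For atypical $l$, let $v$ be the unit vector along $l/B-x$. Since $\nabla^2\psi\preceq I/4$,
$$
w_\theta(l)/w_{\theta+\tau v}(l)\le e^{-B\tau\gamma/2}\qquad(0\le\tau\le\gamma).
$$
By (12) with $\zeta=\theta+\gamma v$, we have $|\mu_\theta(l,a)|\le Ce^{-cB}$. Repeated integration by parts also gives $|\mu_\theta(l,a)|\le CB^{n+1}|l|^{-n-1}$. Use the first bound for $|l|\le e^{cB/(2n)}$ and the second beyond it. The sum of $|\mu_\theta(l,a)|$ over all atypical $l$ is negligible.

*Step 4: positivity.* Let $l$ be typical. We show that the negative part of $\mu_\theta(l,a)$ is negligible. This follows from (9) if $|\alpha-F_\theta|>\gamma$.

Otherwise, (2) shows that $g_\alpha$ is uniformly strongly convex on a ball of fixed radius about $\theta$, and that $|\nabla g_\alpha(\theta)-l/B|\le C\gamma$. For small $\gamma$ there is consequently a real $\zeta$ with
$$
\nabla g_\alpha(\zeta)=l/B,\qquad|\zeta-\theta|\le C\gamma\le r.
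$$
At this point the linear term of the exponent in $\mu_\zeta(l,a)$ vanishes. The first inequality of (8) bounds the real part of the exponent by $-B\lambda|t|^2$. Substituting $t=\tau/\sqrt B$ and using this domination gives, uniformly,
$$
\mu_\zeta(l,a)=Q_\zeta(a)(2\pi B)^{-n/2}\Big[\det\big(\nabla^2g_\alpha(\zeta)\big)^{-1/2}+o(1)\Big]>0.
$$
The claim follows from (12).

*Step 5: the machine.* If $l/B$ is within $\gamma$ of $X$, let $\zeta(l)$ be its logit and put
$$
K_0(a\mid l)=\frac{\max\{\mu_{\zeta(l)}(l,a),0\}}{P_{\zeta(l)}(l)}.
$$
Let $K(\cdot\mid l)$ be its normalization. Choose $K(\cdot\mid l)$ arbitrarily where this is undefined.

For typical $l$, (12) and Step 4 show that $P_\theta(l)K_0(a\mid l)-\mu_\theta(l,a)$ is negligible. By (11), so is
$$
P_\theta(l)\sum_a|K(a\mid l)-K_0(a\mid l)|=P_\theta(l)\Big|1-\sum_aK_0(a\mid l)\Big|.
$$
Atypical counts have negligible probability under $P_\theta$. Step 3 and (10) now show that
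$$
\sum_a\Big|\sum_lP_\theta(l)K(a\mid l)-Q_\theta(a)\Big|
$$
is negligible.

The machine keeps a clock modulo $B$, together with $n$ input counters and $k$ output counters. At the end of a block it draws $a$ from $K(\cdot\mid l)$, loads the output counters, and clears the input counters. In the next block, output $j$ is one with probability equal to its remaining count divided by the remaining time. This arranges the $a_j$ ones uniformly, and independently over $j$. That is exactly the conditional law of an ideal block given its counts. ∎

For amplified directions we need an estimator. Estimating $h$ biases one after another, and keeping the results, would take about $\epsilon^{-(h+1)}$ states. We save states by retaining the *least* significant digits first. Recovering a number from a residue and a coarse estimate is a familiar idea in coding with side information [19].

**Lemma 3.** *Fix $h\ge1$ and let $\epsilon=2^{-m}$. Given streams with biases $p_1,\ldots,p_h\in[1/4,3/4]$, a machine with $O(\epsilon^{-\max\{2,h\}}\log^2(1/\epsilon))$ states can estimate every $p_i$ within $2\epsilon$, with probability at least $1-\epsilon$. It stops almost surely, in one of $O(\epsilon^{-h})$ states.*

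*Proof.* To compare a bias $p$ with a known threshold $\tau$, run a random walk whose step is a $p$-bit minus a fresh $\tau$-bit. Stop at $\pm\lceil\eta^{-1}\log(1/\epsilon)\rceil$. The log-ratio of the up and down probabilities has modulus at least $4|p-\tau|$. If $|p-\tau|\ge\eta$, the gambler's ruin formula bounds the probability of a wrong exit by $\epsilon^4$.

A *scan at resolution $\eta$* tries the thresholds $l\eta$, for $l=0,\ldots,1/\eta$, and returns the first $l$ with a downward exit. It uses $O(\eta^{-2}\log(1/\epsilon))$ states. Barring wrong exits of the kind just bounded, $|l-p/\eta|<2$.

In round zero, scan each $p_i$ at resolution $\epsilon$. Of the result $l_i$, keep only its residue modulo $16$.

At the start of round $j=1,\ldots,m$, the machine knows every $l_i$ modulo $2^{j+3}$. For each $i$ in turn, it scans $p_i$ at resolution $2^j\epsilon$. The result $l'$ satisfies
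$$
|l_i-2^jl'|<2+2^{j+1}<2^{j+2}.
$$
Thus $l'$ and the stored residue determine $l_i$. In the transition that ends the scan, the machine stores $l_i$ modulo $2^{j+4}$ and forgets $l'$. After round $m$ it knows every $l_i$.

There are $O(1/\epsilon)$ comparisons, so the failure probability is $O(\epsilon^3)$. The number of states is at most
$$
C\sum_{j=0}^m2^{jh}(2^j\epsilon)^{-2}\log(1/\epsilon)=O\big(\epsilon^{-\max\{2,h\}}\log^2(1/\epsilon)\big).\qquad∎
$$

**Theorem 4.5.** *Every layer satisfies $S_F(\epsilon)\le C\epsilon^{-\kappa}\log^{n+k+1}(1/\epsilon)$, where*
$$
\kappa=\begin{cases}0&\text{if $\rho_1<1$ and $F$ is analytic},\\ 1&\text{if $\rho_1<1$ and $F$ is not analytic},\\ \max\{2,d^+\}&\text{if $\rho_1\ge1$.}\end{cases}
$$

*Proof.* The first case is Lemma 2 with $B=O(\log(1/\epsilon))$. In the other cases, the machine performs three calibration stages on fresh inputs and then runs a block machine forever.

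*Choosing a cell.* Write the cutting hyperplanes as $\{p_i(x)=1/2\}$, where the $p_i$ are affine with values in $[1/4,3/4]$ on $I_n$. A bit drawn with probability $p_i(\xi_t)$ has bias $p_i(x)$. Compare each $p_i(x)$ with $1/2$ at resolution $\epsilon$, as in Lemma 3. This uses $O(\epsilon^{-1}\log(1/\epsilon))$ states.

With probability $1-O(\epsilon)$, the input satisfies all the reported weak inequalities up to $\epsilon$. For small $\epsilon$, compactness shows that these inequalities define a nonempty polytope in $I_n$. By Hoffman's bound, the distance to a nonempty polyhedron is at most a constant times the largest violation of its inequalities. So $x$ is within $C\epsilon$ of this polytope.

The polytope lies in a cell, namely any cell containing one of its relative interior points. Replace $F$ by the analytic map of that cell. This changes $F(x)$ by $O(\epsilon)$.

*Choosing a neighborhood.* For $x_0$ in the cell, let $V$ consist of the orthonormal right singular vectors of $J(x_0)$ with singular values at least one. There are at most $d^+$ of them. Put $D=D(x_0)$ and $\Pi=DVV^{\mathsf T}D^\dagger$, where $D^\dagger$ is the pseudoinverse. Define
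$$
F^v(x)=F\big(x_0+(I-\Pi)(x-x_0)+v\big).
$$
The columns of $V$ lie in the range of $D$. Hence the normalized Jacobian of $F^0$ at $x_0$ is $J(x_0)(I-VV^{\mathsf T})$, whose norm is less than one.

For some $r>0$, the maps $F^v$ with $|v|\le2r\|\Pi\|$ therefore satisfy Lemma 2 uniformly on $\{x\in I_n:|x-x_0|\le2r\}$. Finitely many of the corresponding open balls of radius $r$ cover the cell. Count the inputs for $O(\log(1/\epsilon))$ cycles. With probability $1-\epsilon$, this identifies a ball whose double contains $x$. The stage uses $O(\log^{n+1}(1/\epsilon))$ states.

*Estimating the amplified directions.* The vector $v=\Pi(x-x_0)$ satisfies $F^v(x)=F(x)$. It is an affine function of at most $d^+$ affine functions of $x$, which we normalize and turn into streams as above. Lemma 3 gives $\hat v$ with $|\hat v-v|\le C\epsilon$, with probability at least $1-\epsilon$. Project $\hat v$ onto the allowed ball. If $\Pi=0$, skip this stage and take $\hat v=0$.

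*Running.* Keep the calibration result, and run Lemma 2 for $F^{\hat v}$ with $B=O(\log(1/\epsilon))$. This uses $O(\epsilon^{-d^+}\log^{n+k+1}(1/\epsilon))$ states.

Calibration ends almost surely, so its duration does not affect the error. When it succeeds, $|F^{\hat v}(x)-F(x)|\le C\epsilon$. Coupling block by block gives total error $O(\epsilon)$. Add the state counts of the stages and rescale $\epsilon$. ∎

**Theorem 4.6 (Memory Complexity of SCNN Layers).** *Let $F$ be a layer and let $\epsilon\to0$.*

1. *If $F$ is combinational, then $\operatorname{mem}_F(\epsilon)=0$.*
2. *If $F$ is analytic and not combinational, and $\rho_1<1$, then*
$$
\log_2\log(1/\epsilon)-C\le\operatorname{mem}_F(\epsilon)\le(n+k+1)\log_2\log(1/\epsilon)+C.
$$
3. *If $F$ has a kink and $\rho_1<1$, then $\operatorname{mem}_F(\epsilon)=(1+o(1))\log_2(1/\epsilon)$.*
4. *If $d\ge1$ and no gain equals one, then*
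$$
\operatorname{mem}_F(\epsilon)=\max\{2,d\}\log_2(1/\epsilon)+O(\log\log(1/\epsilon)).
$$
5. *If $F$ is analytic or has a kink, and $\rho_1\ge1$, then $\operatorname{mem}_F(\epsilon)=\Theta(\log(1/\epsilon))$.*

*Proof.* In case 1, draw $Y_t$ from $q_{\xi_t}$. The outputs are independent, and their law is $q_x$ because $q_x$ is affine in each coordinate. The other upper bounds follow from Theorem 4.5, and the lower bounds from Theorems 4.1–4.4. ∎

## 5 Deep Networks and Hardware Design Implications

### 5.1 Memory Analysis of Deep Networks

In bipolar coding the inputs represent $u=2x-\mathbf 1$. For the layer $y=\tanh(Wu)$,
$$
J=\operatorname{diag}\Big(\sqrt{1-y_j^2}\Big)\,W\,\operatorname{diag}\Big(\sqrt{1-u_i^2}\Big).
$$
Both diagonal factors have norm at most one, and both are the identity at $u=0$. The gains are therefore the singular values of $W$. For $W\ne0$, the memory is doubly logarithmic exactly when $\|W\|<1$. This condition remains sufficient when biases are added.

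Gain can also be supplied by parallel wires. Suppose that each input of an analytic layer arrives on $R$ independent lanes, and each output must leave on $R'$ independent lanes. Regard this as a layer that outputs $R'$ copies of $F(\bar x)$, where $\bar x$ averages the lane values. Concavity of $x(1-x)$ gives
$$
R^{-2}\sum_{r=1}^RD(x^{(r)})^2\preceq R^{-1}D(\bar x)^2,
$$
with equality when the lanes agree. The nonzero gains of the new layer are thus the nonzero numbers among $\sqrt{R'/R}\,\rho_i$.

**Theorem 5.1.** *Let $F^{(1)},\ldots,F^{(L)}$ be analytic layers, where layer $\ell$ has $n_{\ell-1}$ inputs, $n_\ell$ outputs, and largest gain $\rho^{(\ell)}$. Choose lane counts with $R_{\ell-1}>(\rho^{(\ell)})^2R_\ell$.*

*For every $M\ge2$ and $0<\delta<1/2$, there are a block length $B=O(\log(M/\delta))$ and a cascade of machines in which layer $\ell$ uses at most*
$$
(n_{\ell-1}R_{\ell-1}+n_\ell R_\ell+1)\lceil\log_2(B+1)\rceil
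$$
*flip-flops. For every input, the $M$ outputs following the first $LB$ cycles are within $\delta$, in total variation, of ideal streams for $F^{(L)}\circ\cdots\circ F^{(1)}$. The implied constant depends on the network.*

*Proof.* With these lanes, every layer has gain below one. Apply Lemma 2 to all layers with a common block length and aligned clocks. A randomized map does not increase total variation, so each final block has error at most $\sum_\ell C_\ell e^{-c_\ell B}$. Different final blocks are independent, and at most $M$ are needed. Choose $B$ so that $M\sum_\ell C_\ell e^{-c_\ell B}\le\delta$. ∎

In particular, a tanh network whose weight matrices have spectral norms below one needs a single wire per neuron and $O(\log\log(M/\delta))$ flip-flops per wire.

### 5.2 Hardware Design Implications

The results make precise what an SCNN gains from time. With $R$ lanes per input, a feedforward BNN applied in each cycle produces a polynomial of degree at most $R$ in each input. For fixed $R$, its error on a nonconstant tanh layer stays bounded away from zero. Once $R>\rho_1^2$, an SCNN with the same wires and $O(\log\log(1/\epsilon))$ flip-flops reaches error $\epsilon$.

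For analytic layers, logarithmic memory is entirely the price of independence. If only the frequency of ones must be correct, a machine can treat $R>\rho_1^2$ successive inputs as lanes and hold each output for $R$ cycles. It then needs only doubly logarithmic memory, whatever the gain.

Our bounds count stored bits. They do not count the logic or the random sources that implement the transition probabilities, and the constants in the constructions may be large. The lower bounds hold even though these resources are free. Turning the upper bounds into small circuits is a separate problem.

## 6 Conclusion

We have determined the order of the memory needed to realize an ideal SCNN layer in real time, for every analytic layer and every piecewise analytic layer with a kink. Combinational layers need none, and other contractive analytic layers need doubly logarithmic memory. To leading order, a kink in a contractive layer costs one register of $\log_2(1/\epsilon)$ bits, while $d\ge1$ amplified directions cost $\max\{2,d\}$ such registers. The leading constant remains open in the doubly logarithmic case and, in general, when a gain equals one.
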